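# STABLY EXACT POLYCONVEX ENVELOPES AND SIMPLE LAMINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyconvex envelope $f^{pc}$ is the standard computable lower bound for the relaxed energy $f^{qc}$ of a density $f:\mathbb R^{m\times n}\to\mathbb R$. We study when it is exact, for continuous densities that grow at least with a power $p>\min\{m,n\}$. Let $\min\{m,n\}=2$ or $m=n=3$, and let $f$ be smooth. If the identity $f^{pc}=f^{qc}$ survives all small smooth perturbations of $f$, then a single lamination step yields $f^{qc}$. In all dimensions, equality of $f^{pc}$ with the rank-1 convex envelope $f^{rc}$ forces lamination to terminate after at most as many steps as there are minors, and after one step if $f$ is smooth and the equality is stable. An explicit density on $\mathbb R^{18\times2}$ with $f^{pc}=f^{qc}\ne f^{rc}$ shows that stability cannot be omitted from the first result.

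## 1. Introduction

Microstructure in elastic solids is commonly described by the problem

$$(M)\qquad\text{Minimize}\quad\int_\Omega f(\nabla u)\,dx\quad\text{among } u:\Omega\subseteq\mathbb R^n\to\mathbb R^m\text{ with given boundary values.}$$

Its macroscopic behavior is governed by the quasiconvex envelope $f^{qc}$, see [Da, M]. In practice this function is enclosed between the polyconvex envelope $f^{pc}$ and the least energies $R_kf$ of laminates of order $k$. Bartels [Ba] showed how to compute $f^{pc}$ with second order accuracy by linear programming. He used it in place of $f^{qc}$ in $(M)$ and proposed to justify the substitution by checking that the lower and upper bounds agree. Later computations of the lower bound include [CCO, NPPW, FHKMW].

This raises the question for which densities the computed function is the relaxed energy. Since material data and computations carry errors, the case of practical interest is that of an equality $f^{pc}=f^{qc}$ which persists under small changes of $f$.

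We prove that this happens only in the simplest situation. For smooth, sufficiently coercive densities, in a range of dimensions that includes $2\le m,n\le3$, stable equality implies $f^{qc}=R_1f$. No assumption is made on the minimizing sequences. A priori they could be laminates of any order, or microstructures that no laminate reproduces, as in [S2, G, ABGP]. Hence, for a generic density of this class, the lower bound is exact everywhere if and only if it agrees with the energy of simple laminates. Both of these quantities are given by finite-dimensional minimization problems.

Earlier general results on equality of envelopes mainly concern the convex envelope. Zhang [Z2, Z3] proved that the quasiconvex hull of a compact set, or the quasiconvex envelope of a superlinear function, is convex only if the rank-1 convex one is. Refinements and further sufficient conditions for equality are in [DKK, Kr]. For particular densities, $f^{pc}$ is known to be attained by laminates of order one [Ko] or two [KS, DD]. Grabovsky and Truskinovsky [GT1, GT2] use polyconvexity to certify that simple laminates determine the boundary of the microstructure region. The local part of our main theorem is a converse to that method. We are not aware of earlier results that derive a bound on the order of lamination from exactness of the polyconvex envelope.

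Two restrictions should be stated at once. Our perturbations need not respect frame indifference or material symmetry, so nothing is claimed about genericity within a symmetry class. In the remaining dimensions we prove the global result only with $f^{rc}$ in place of $f^{qc}$.

Section 2 states the results, and Section 3 collects facts about multipliers and perturbations. The two theorems are proved in Sections 4 and 5. Section 6 contains a stable and an unstable example.

## 2. Stable Exactness and Main Results

Let $m,n\ge2$, $\mathbb M:=\mathbb R^{m\times n}$ and $m\wedge n:=\min\{m,n\}$. We always assume that $f:\mathbb M\to\mathbb R$ is continuous and that

$$f(A)\ge c_f|A|^p-c_f'\qquad\text{with } c_f>0\text{ and } p>m\wedge n.\tag{2.1}$$

This is the range in which the a posteriori criterion of [Ba] is eventually met. We write $T(A)=(A,M(A))\in\mathbb R^\tau$ for the vector of all minors, where $M$ collects those of order at least two. Thus $\tau=5$ for $2\times2$ and $\tau=19$ for $3\times3$ matrices. With $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, we have [Da]

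$$f^{pc}(F)=\inf\Big\{\int f\,d\nu:\ \nu\text{ a finitely supported probability measure},\ \int T\,d\nu=T(F)\Big\},$$

$$f^{qc}(F)=\inf\Big\{\int_{\mathbb T^n}f(F+\nabla\phi)\,dx:\ \phi\in W^{1,\infty}(\mathbb T^n;\mathbb R^m)\Big\}.$$

Set

$$R_1f(F):=\inf\big\{\theta f(A)+(1-\theta)f(A'):\ \theta\in[0,1],\ \theta A+(1-\theta)A'=F,\ \operatorname{rank}(A-A')\le1\big\}$$

and $R_{k+1}f:=R_1R_kf$. Then $f^{pc}\le f^{qc}\le f^{rc}=\lim_kR_kf\le R_1f\le f$, see [KS, Da].

Let $C_b^\infty$ be the space of smooth functions on $\mathbb M$ that are bounded together with each derivative. We equip $\mathcal F:=f+C_b^\infty$ with the topology of uniform convergence of every derivative.

**Definition 2.1.** An identity between envelopes of $f$ holds *stably* on $U\subseteq\mathbb M$ if there are $k\in\mathbb N$ and $\varepsilon>0$ such that it holds on $U$ for every $f+\psi$ with $\psi\in C_b^\infty$ and $\|\psi\|_{C^k}<\varepsilon$.

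**Theorem A.** *Let $m\wedge n=2$ or $m=n=3$, and let $f\in C^\infty(\mathbb M)$ satisfy (2.1).*

*(i) If $f^{pc}=f^{qc}$ holds stably on $\mathbb M$, then $f^{pc}=f^{qc}=f^{rc}=R_1f$ on $\mathbb M$.*

*(ii) If $f^{pc}=f^{qc}$ holds stably on an open set $U$, then $f^{pc}=R_1f$ in a neighborhood of every $F\in U$ with $f^{qc}(F)=f(F)$.*

Taking envelopes does not increase uniform distances. The set of $g\in\mathcal F$ with $g^{pc}=g^{qc}$ is therefore closed, and its boundary is nowhere dense. Theorem A applies to its interior points and gives the following statement.

**Corollary 2.1.** *Let $m,n,f$ be as in Theorem A. For all $g$ in an open and dense subset of $\mathcal F$,*

$$g^{pc}=g^{qc}\ \text{ on }\mathbb M\qquad\Longleftrightarrow\qquad g^{pc}=R_1g\ \text{ on }\mathbb M.$$

The second theorem concerns the comparison proposed in [Ba] and holds in all dimensions.

**Theorem B.** *Let $m,n\ge2$ and let $f$ be continuous and satisfy (2.1).*

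*(i) If $f^{pc}=f^{rc}$ on $\mathbb M$, then $f^{pc}=R_\tau f$. For $m=n=2$ the same conclusion follows from $f^{pc}=f^{qc}$ on $\mathbb M$.*

*(ii) If $f$ is smooth and $f^{pc}=f^{rc}$ holds stably on $\mathbb M$, then $f^{pc}=R_1f$.*

**Remarks 2.1.** (i) Example 6.1 is a non-polyconvex density for which the identities hold stably. Example 6.2 shows that Theorem A(i) fails without stability, even if only $f^{qc}=f^{rc}$ is asserted.

(ii) If $f$ is also semialgebraic over $\mathbb Q$, then $f^{pc}=R_\tau f$ is a first order sentence about the real field. By Theorem B(i) and Tarski's theorem, the global identity $f^{pc}=f^{rc}$ is decidable for such densities.

## 3. Preliminaries

A *null Lagrangian* is a function $\ell=c+\lambda\cdot T$. These functions form a translation invariant space, are affine along rank-1 lines, and satisfy $\int_{\mathbb T^n}\ell(F+\nabla\phi)\,dx=\ell(F)$. Our hypotheses are invariant under translations of $\mathbb M$, so we may move a distinguished matrix to the origin when convenient.

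If $\ell\le g$, we call $\{g=\ell\}$ the *contact set*. If also $\ell(F)=g^{pc}(F)$, we call $\ell$ a *multiplier* of $g$ at $F$. This is the continuous counterpart of the Lagrange multiplier in [Ba, Lemma 4.1]. A matrix $A$ is *pure* for $g$ if $g^{pc}(A)=g(A)$.

A *block* is a subspace $V\otimes V'\subseteq\mathbb M$ with $\dim V=\dim V'=2$. Any two matrices of rank at most one lie in a common block. We identify a block with $\mathbb R^{2\times2}$. On it, $M(A)$ equals $\det A$ times a fixed non-zero vector, and the only critical point of $\det$ is $0$.

**Lemma 3.1.** *Let $g\in\mathcal F$, $\|g-f\|_\infty\le b$ and $|F|\le b$.*

*(i) There is a multiplier $\ell$ of $g$ at $F$. The coefficients and the contact set $K$ of any such $\ell$ are bounded in terms of $f$ and $b$.*

*(ii) Let $\nu_j$ be compactly supported probability measures with $\int T\,d\nu_j=T(F)$ and $\int g\,d\nu_j\to g^{pc}(F)$. A subsequence converges to a probability measure on $K$, against all continuous functions of growth at most $m\wedge n$. In particular $T(F)\in\operatorname{conv}T(K)$.*

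*(iii) If $g^{qc}(F)=g^{pc}(F)$, there are periodic $\phi_j$ with $|\nabla\phi_j|\le L(f,b)$ such that the distributions of $F+\nabla\phi_j$ converge to a probability measure on $K$.*

*Proof.* Replacing $T(F)$ by $X\in\mathbb R^\tau$ in the formula for $g^{pc}$ defines a finite convex function $\hat g$ on $\mathbb R^\tau$, see [Da], and $|\hat g-\hat f|\le b$. The multipliers correspond to the subgradients of $\hat g$ at $T(F)$, so they exist and are bounded. By (2.1), $g-\ell\ge c|A|^p-C$ with uniform constants. This proves (i). It also proves (ii), because $\int(g-\ell)\,d\nu_j\to0$.

In (iii), a minimizing sequence satisfies $\int(|\nabla\phi_j|-L_0)_+\,dx\to0$ for some $L_0(f,b)$. By Zhang's truncation lemma [Z1, M], applied on the torus, it can be changed on sets of vanishing measure so that $|\nabla\phi_j|\le c(m,n)L_0$. $\square$

For the rest of this section $f$ is smooth and $\mathcal G\subseteq\mathcal F$ is open. A finite set $K\subset\mathbb M$ is *admissible* if $K\subseteq\{g=\ell\}$ for some $g\in\mathcal G$ and some null Lagrangian $\ell\le g$. We set

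$$\beta(A):=\frac{|A|^2}{1+|A|^2}.$$

**Lemma 3.2.** *An admissible set $K$ remains admissible under small displacements of its points. Moreover, $g$ can be chosen such that $g-\ell\ge c\min\{1,\operatorname{dist}^2(\cdot,K)\}$ with $c>0$.*

*Proof.* Replace $g$ by $\ell+(g-\ell)\circ\Phi$, where $\Phi$ is a small, smooth, compactly supported perturbation of the identity that sends the displaced points to the original ones. For the second assertion add a small positive multiple of $\prod_{A\in K}\beta(\cdot-A)$. $\square$

A degenerate contact point can be split into two.

**Lemma 3.3.** *Let $g\in\mathcal G$, and let $h=g-\ell\ge0$ vanish on a finite set $K$. Let $\gamma$ be a smooth curve with $\gamma(0)\in K$, $\gamma'(0)\ne0$ and $(h\circ\gamma)''(0)=0$. Then $K\cup\{\gamma(t)\}$ is admissible for all small $t$.*

*Proof.* Take local coordinates $(x,y)\in\mathbb R\times\mathbb R^{mn-1}$ with $\gamma(t)=(t,0)$. Since $h\ge0$, the $x$-axis lies in the kernel of $D^2h(0)$. Hence $\partial_yh(x,0)=O(x^2)$ and $h(x,0)=O(x^4)$. Taylor's formula gives a smooth field $H$ of quadratic forms such that

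$$h(x,y)=H(x,y)[(x^2,y)].$$

Letting $\epsilon\to0$ in $\epsilon^{-4}h(\epsilon x,\epsilon^2y)\ge0$ shows that $H(0)$ is positive semidefinite. After adding to $g$ a small multiple of a cut-off of $x^4+|y|^2$, we may assume that $H$ is positive definite near $0$.

Fix a cut-off function $0\le\zeta\le1$ that is supported in this neighborhood, equals one near $0$, and vanishes at the other points of $K$. Then

$$h_t:=(1-\zeta)h+\zeta H[(x(x-t),y)]$$

is non-negative and vanishes on $K\cup\{\gamma(t)\}$ for small $t$. Finally, $\ell+h_t\to g$ in $\mathcal F$ as $t\to0$. $\square$

**Lemma 3.4.** *Let $N$ be a compact subset of a submanifold of Euclidean space. Suppose that $h_j\to h\ge0$ in $C^2_{loc}$ on the submanifold, and that $h_j$ vanishes with its differential at $q_j\in N$. Then $h_j\ge-\epsilon_j|\cdot-q_j|^2$ on $N$ for some $\epsilon_j\to0$.*

*Proof.* Otherwise $h_j(q_j')<-\epsilon|q_j'-q_j|^2$ along a subsequence with $q_j\to q$ and $q_j'\to q'$. If $q\ne q'$, this contradicts $h\ge0$. If $q=q'$, Taylor's formula in a chart contradicts $D^2h(q)\ge0$. $\square$

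Let $\Sigma$ be the compact manifold of rank-1 matrices of norm one. The *Weierstrass function* of $g$ at $A$ is

$$W_{g,A}(\omega,s):=\frac{g(A+s\omega)-g(A)-sDg(A)\cdot\omega}{s^2},\qquad(\omega,s)\in\Sigma\times\mathbb R.$$

It extends smoothly to $s=0$ with value $\frac12D^2g(A)[\omega,\omega]$, and it is invariant under $(\omega,s)\mapsto(-\omega,-s)$. If $A$ is pure with multiplier $\ell$, then

$$s^2W_{g,A}(\omega,s)=(g-\ell)(A+s\omega)\ge0.\tag{3.1}$$

**Lemma 3.5.** *The function $R_1f$ is continuous. If $R_1f(F)=f(F)$, then $W_{f,F}\ge0$. Otherwise $R_1f(F)$ is attained with $\theta\in[\frac12,1)$ and $A'=A+s\omega$, $s>0$, and $W_{f,A}$ vanishes with its differential at $(\omega,s)$. The matrices $A,A'$ stay bounded when $F$ does.*

*Proof.* $R_1f(F)$ is the infimum, over all rank-1 lines through $F$, of the convex envelope of $f$ on that line evaluated at $F$. For bounded $F$ the supporting affine functions have bounded coefficients, so their contact points are bounded by (2.1). The infimum may thus be restricted to a compact set of pairs $(\theta,A'-A)$. This gives attainment and continuity.

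If $R_1f(F)=f(F)$, the supporting functions are the tangents at $F$, and $W_{f,F}\ge0$. Otherwise, varying $R=A'-A$ shows that $Df(A')-Df(A)$ annihilates the tangent space of the rank-1 cone at $R$, which contains $R$. Varying $\theta$ then gives $f(A')-f(A)=Df(A)\cdot R$. These are the asserted conditions on $W_{f,A}$. $\square$

## 4. Proof of Theorem A

In this section $m,n,f$ are as in Theorem A, $U\subseteq\mathbb M$ is open, and $\mathcal G$ is an open neighborhood of $f$ such that $g^{pc}=g^{qc}$ on $U$ for all $g\in\mathcal G$.

We first exclude positive linear relations among the minors of contact points. We then deduce that, near a pure point, the condition $W\ge0$ already implies purity. A continuation argument concludes the proof.

### 4.1. Relations among minors

We call $A_1,\dots,A_k$, $k\ge2$, a *circuit* if $M(A_1),\dots,M(A_k)$ span a space of dimension $k-1$ and

$$\sum_{i=1}^k\theta_iM(A_i)=0\qquad\text{with all }\theta_i>0.\tag{4.1}$$

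The $A_i$ are then distinct and have rank at least two. The *mean* of the circuit is $\bar A:=\sum\theta_iA_i/\sum\theta_i$.

The following estimate is the analytic core of the proof, and it holds in all dimensions. It is related to the rigidity of three gradients [S1] and to the transition layer estimates of [BJ], but allows any number of wells and needs no hypothesis on their mutual differences. Mollification at a variable radius is borrowed from [SU].

**Proposition 4.1.** *Let $A_1,\dots,A_k$ be a circuit with $\operatorname{rank}\bar A\ge2$, and let $K=\{0,A_1,\dots,A_k\}$. For every $L$ there is $C$ such that*

$$\int_{\mathbb T^n}|\nabla u|^2\,dx\le C\int_{\mathbb T^n}\operatorname{dist}^2(\nabla u,K)\,dx$$

*for all $u\in W^{1,\infty}(\mathbb T^n;\mathbb R^m)$ with $|\nabla u|\le L$.*

*Proof. Step 1: Reduction.* Up to a factor, (4.1) is the only relation among the $M(A_i)$, and $\sum\theta_i(A_i-\bar A)=0$. Hence there is $Q:\mathbb M\to\mathbb M$, linear in $M$, with $Q(A_i)=A_i-\bar A$. Let $a:=\frac12\min|A_i|$ and set

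$$w:=\min\{1,|\nabla u|/a\},\qquad e:=|\nabla u-w\bar A-Q(\nabla u)|.$$

Then $|\nabla u|\le Cw$. Also $e\le C\operatorname{dist}(\nabla u,K)$, because $e$ is a locally Lipschitz function of $\nabla u$ that vanishes on $K$. Where $w<1$ we have $|\nabla u|=\operatorname{dist}(\nabla u,K)$. It therefore suffices to prove

$$|\{w=1\}|\le C\|e\|_2^2.\tag{4.2}$$

A number $\delta\in(0,\frac14]$ will be fixed in Step 3, and until then constants do not depend on it. Since $\nabla u$ and $Q(\nabla u)$ have mean zero, $|\bar A|\int w\le\|e\|_2$. This gives (4.2), with a constant depending on $\delta$, if $\int w\ge\delta$. We assume from now on that $\int w<\delta$.

*Step 2: Mollification.* Extend all functions periodically. Call a ball *heavy* if the average of $w$ over it exceeds $\delta$. Heavy balls have bounded radii. The function

$$r(x):=\sup\big(\{0\}\cup\{s-\delta|x-z|:\ B_s(z)\text{ is heavy}\}\big)$$

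is periodic and $\delta$-Lipschitz. No ball $B_s(x)$ with $s>r(x)$ is heavy. Thus $w\le\delta$ almost everywhere on $\{r=0\}$. Where $r(x)>0$, the average $\bar w(x)$ of $w$ over $B_{r(x)}(x)$ is at most $\delta$.

Fix $0\le\varphi\in C_c^\infty(B_1)$ with integral one and $\varphi\ge c>0$ on $B_{1/2}$. Define

$$(Sz)(x):=\int\varphi(y)\,z(x+r(x)y)\,dy,\qquad v:=Su,\qquad\rho:=Sw.$$

For $|y|\le1$ the map $x\mapsto x+r(x)y$ is a bi-Lipschitz bijection of $\mathbb T^n$ with Jacobian at least $\frac34$. A change of variables and the chain rule give

$$\|Se\|_2\le2\|e\|_2,\qquad|\nabla v-S\nabla u|\le C\delta\rho.\tag{4.3}$$

Let $r=r(x)>0$. For $x'\in B_{2r}(x)$ we have $r/2\le r(x')\le3r/2$, so that $\rho(x')\ge cr^{-n}\int_{B_{r/4}(x')}w$. Integration in $x'$ yields

$$\bar w(x)\le Cr^{-n}\int_{B_{2r}(x)}\rho\le C\rho^*(x),\tag{4.4}$$

where $\rho^*$ is the Hardy–Littlewood maximal function of $\rho$.

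*Step 3: An upper bound for $\rho$.* Let again $r=r(x)>0$. Morrey's inequality with exponent $2n$ gives $|u-u(x)|\le Cr\delta^{1/(2n)}$ on $B_r(x)$. Each minor of $\nabla u$ of order at least two has the form

$$\sum_l\partial_l\big[(u^i-u^i(x))\,c_l(\nabla u)\big].$$

The $c_l$ are signed minors of order at least one, so $|c_l(\nabla u)|\le Cw$. Integration by parts and (4.4) show that

$$|S(Q(\nabla u))(x)|\le C\delta^{1/(2n)}\bar w(x)\le C\delta^{1/(2n)}\rho^*(x).$$

The final bound also holds almost everywhere on $\{r=0\}$, where $|Q(\nabla u)|\le Cw^2\le C\delta\rho$. Together with (4.3) and the maximal inequality, this gives

$$\|\nabla v-\rho\bar A\|_2\le C\delta^{1/(2n)}\|\rho\|_2+2\|e\|_2.$$

Every Fourier coefficient of $\nabla v$ has rank at most one. By Parseval's identity, the left-hand side is at least $\sigma_2\|\rho\|_2$, where $\sigma_2>0$ is the second largest singular value of $\bar A$. We now fix $\delta$ so small that

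$$\|\rho\|_2\le C\|e\|_2.\tag{4.5}$$

*Step 4: A lower bound for $\rho^*$.* If $r(x)>0$, there is a heavy ball $B_{s_0}(z_0)$ with $|x-z_0|<s_0/\delta$. As long as $r(z_i)>2s_i$, we find a heavy ball $B_{s_{i+1}}(z_{i+1})$ with $s_{i+1}>2s_i$ and $|z_i-z_{i+1}|<s_{i+1}/\delta$. The radii are bounded, so this ends with a heavy ball $B_s(z)$ such that

$$s\le r(z)\le2s,\qquad|x-z|\le2s/\delta.$$

Then $\bar w(z)\ge2^{-n}\delta$, and the first inequality in (4.4), used at $z$, gives $\rho^*(x)\ge c\delta^{n+1}$. Consequently

$$|\{w=1\}|\le|\{r>0\}|\le C\|\rho^*\|_2^2\le C\|\rho\|_2^2.$$

Now (4.2) follows from (4.5). $\square$

The restriction on the dimensions is used only in the next lemma.

**Lemma 4.1.** *Every circuit is a limit of circuits whose means have rank at least two.*

*Proof.* By lower semicontinuity of the rank, every solution of (4.1) close to a circuit is again a circuit.

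Suppose that some $A_i$, say $A_1$, has rank two. Replacing $(\theta_1,A_1)$ by $(t^2\theta_1,A_1/t)$ preserves (4.1) and turns $\sum\theta_iA_i$ into $t\theta_1A_1+\sum_{i\ge2}\theta_iA_i$. Some $2\times2$ minor of this matrix is a non-zero polynomial in $t$, and we choose $t$ close to one.

Otherwise $m=n=3$ and all $A_i$ are invertible. Put $t_i:=\theta_i\det A_i\ne0$ and $C_i:=A_i^{-T}$. Then (4.1) reads

$$\sum t_i=0,\qquad\sum t_iC_i=0,$$

and $\sum\theta_iA_i=\sum t_i\operatorname{cof}C_i$. Since the $C_i$ are distinct, $k\ge3$. Keep the $t_i$ fixed and let $(C_i)$ vary in the linear space $Z=\{\sum t_iC_i=0\}$. Points of $Z$ near the given one define circuits through $A_i=C_i^{-T}$ and $\theta_i=t_i\det C_i$.

It remains to see that the polynomial $\det\sum t_i\operatorname{cof}C_i$ does not vanish identically on $Z$. As $k\ge3$, the non-degenerate form $\sum t_ic_i^2$ cannot vanish on the hyperplane $\sum t_ic_i=0$. So a suitable choice $C_i=c_iI$ gives a non-zero value. $\square$

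**Proposition 4.2.** *Let $A_0,\dots,A_k$, $k\ge1$, be distinct points of an admissible set, with $A_0\in U$. If $\sum_{i=1}^k\theta_iM(A_i-A_0)=0$ with all $\theta_i>0$, then $k=1$. In particular, a point of $U$ that belongs to an admissible set is rank-1 connected to at most one other point of that set.*

*Proof.* Let $A_0=0$ and suppose that $k\ge2$. If some $M(A_i)$ is non-zero, discard those that vanish and pass to a minimal subfamily with a positive relation. This is a circuit, since a second independent relation could be used to remove a further element. If all $M(A_i)$ vanish, displace $A_1,A_2$ slightly within a common block so that their determinants have opposite signs. They then form a circuit.

By Lemmas 3.2 and 4.1 we obtain a set $K$ as in Proposition 4.1, a density $g\in\mathcal G$ and a null Lagrangian $\ell$ with

$$g=\ell\ \text{ on }K,\qquad g-\ell\ge c\min\{1,\operatorname{dist}^2(\cdot,K)\}.$$

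For small $s>0$ we have $g_s:=g-s\beta\in\mathcal G$. Lemma 3.1(iii) gives $g_s^{pc}(0)=\lim_j\int g_s(\nabla\phi_j)$ with $|\nabla\phi_j|\le L$, where $L$ does not depend on $s$. By Proposition 4.1,

$$\int g_s(\nabla\phi_j)\,dx\ge\ell(0)+(c'-s)\int|\nabla\phi_j|^2\,dx\ge g_s(0)\qquad\text{if } s\le c'.$$

Thus $0$ is pure for $g_s$. A multiplier $\ell_s$ of $g_s$ at $0$ has the same value and derivative there as $\ell$, so $\ell_s-\ell=\mu\cdot M$ for some vector $\mu$. But $\ell_s\le g_s$ implies $\mu\cdot M(A_i)\le-s\beta(A_i)<0$ for all points of the circuit. This contradicts (4.1). $\square$

### 4.2. Sufficiency of the Weierstrass condition

The normalization in the next proof separates small from large gradients, as in sufficiency proofs for strong local minimizers, cf. [GM].

**Proposition 4.3.** *Let $A\in U$ be pure for $g\in\mathcal G$, and let $W_{g,A}>0$ on $\Sigma\times\mathbb R$. Then $A$ is pure for $g-s\beta(\cdot-A)$ for all small $s>0$.*

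*Proof.* Let $A=0$ and suppose that $0$ is not pure for $g_j:=g-s_j\beta\in\mathcal G$, where $s_j\to0$. Take multipliers $\ell_j$ of $g_j$ at $0$ and put $h_j:=g_j-\ell_j$. Along a subsequence $\ell_j\to\ell$, and $h:=g-\ell\ge0$ vanishes at $0$.

Let $\nu_j$ be the measure on $\{h_j=0\}$ given by Lemma 3.1(iii). The supports are uniformly bounded and do not contain $0$, and $\int M\,d\nu_j=0$.

Regard $P:=D^2h(0)$ as a linear map on $\mathbb M$. Since $W_{g,0}(\omega,0)>0$, its kernel contains no rank-1 matrix. The operator $\phi\mapsto P\nabla\phi$ is therefore elliptic. Mikhlin's multiplier theorem gives

$$\|\nabla\phi\|_{3/2}\le C\|P(\nabla\phi-Z)\|_{3/2}$$

for periodic $\phi$ and every constant $Z\in\mathbb M$. Let $Z_j$ be a point of least norm in $\operatorname{supp}\nu_j$. Passing to the limit along the sequence that generates $\nu_j$, we get

$$\int|X|^{3/2}\,d\nu_j(X)\le C\int|P(X-Z_j)|^{3/2}\,d\nu_j(X).$$

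On $\operatorname{supp}\nu_j$ we have $|X-Z_j|\le2|X|$ and $Dh_j=0$. Given $\eta>0$, there is $\sigma>0$ such that $|D^2h_j-P|\le\eta$ on $B_\sigma$ for large $j$. Hence $|P(X-Z_j)|\le2\eta|X|$ on $\operatorname{supp}\nu_j\cap B_\sigma$. For small $\eta$ this part of the integral can be absorbed on the left. On the rest we use $|X|^{3/2}\le\sigma^{-1/2}|X|^2$ and obtain

$$\int|X|^{3/2}\,d\nu_j\le C\int|X|^2\,d\nu_j.$$

The probability measures $\mu_j:=|X|^2\nu_j/\int|X|^2d\nu_j$ thus satisfy $\mu_j(B_t)\le Ct^{1/2}$. A subsequential limit $\mu$ is concentrated on $\{h=0\}\setminus\{0\}$. The function $|X|^{-2}M(X)$ is locally bounded and is continuous away from $0$, so

$$\int|X|^{-2}M(X)\,d\mu=0.$$

In finite dimensions, the barycenter of a probability measure concentrated on a set belongs to the convex hull of that set. Hence there is a finite positive relation among the vectors $M(X)$ with $X\ne0$ and $h(X)=0$. By Proposition 4.2 it has a single term. So $h$ vanishes at a rank-1 matrix, which contradicts (3.1) and $W_{g,0}>0$. $\square$

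**Lemma 4.2.** *Let $A\in U$ be pure for $f$. If $g_j\to f$ in $\mathcal F$, $A_j\to A$ and $W_{g_j,A_j}\ge0$, then $A_j$ is pure for $g_j$ for all large $j$.*

*Proof.* Let $\ell$ be a multiplier of $f$ at $A$. Let $h_j$ be $g_j-\ell$ minus its first order Taylor polynomial at $A_j$. Then $h_j\to f-\ell$ in $C^2_{loc}$, and $h_j\ge0$ outside a fixed ball. By Lemma 3.4, $h_j+\epsilon_j\beta(\cdot-A_j)\ge0$ for some $\epsilon_j\to0$.

Hence the least $s_j\ge0$ for which $A_j$ is pure for $g_j+s_j\beta(\cdot-A_j)$ tends to zero. For large $j$ this density lies in $\mathcal G$, and $A_j\in U$. If $s_j>0$, its Weierstrass function at $A_j$ is positive, and Proposition 4.3 contradicts the minimality of $s_j$. $\square$

**Lemma 4.3.** *Let $A\in U$ be pure for $g\in\mathcal G$, and let $W_{g,A}$ vanish at $q=(\omega,s)$ with $s\ne0$. Then $\pm q$ are the only zeros of $W_{g,A}$, and they are non-degenerate minima.*

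*Proof.* Let $\ell$ be a multiplier at $A$. By (3.1), $A$ and $A+s\omega$ lie in the contact set. In each of the following cases we find an admissible set with a second point that is rank-1 connected to $A$, contrary to Proposition 4.2.

If $(\omega',s')\ne\pm q$ is a zero with $s'\ne0$, take $A+s'\omega'$. If $(\omega',0)$ is a zero, apply Lemma 3.3 to $\gamma(t)=A+t\omega'$. If the Hessian at $q$ is degenerate, apply Lemma 3.3 to $\gamma(t)=A+s(t)\omega(t)$, where $(\omega(t),s(t))$ leaves $q$ in a null direction of the Hessian. $\square$

### 4.3. Continuation

*Proof of Theorem A.* The set $E:=\{R_1f=f^{pc}\}$ is closed and contains the minimizers of $f$. Let $F\in E$, and assume either that $U=\mathbb M$ or that $F\in U$ is pure. We show that every sequence $F_j\to F$ has a subsequence in $E$. This proves (ii), and it proves (i) because $\mathbb M$ is connected.

If $R_1f(F_j)=f(F_j)$ along a subsequence, then $F$ is pure by continuity. Lemmas 3.5 and 4.2 show that these $F_j$ are eventually pure, and so lie in $E$.

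Otherwise take optimal $\theta_j$, $A_j$ and $A_j'=A_j+s_j\omega_j$ from Lemma 3.5. Along a subsequence they converge to $\theta\ge\frac12$, $A$ and $A'$. For a multiplier $\ell$ of $f$ at $F$,

$$\theta(f-\ell)(A)+(1-\theta)(f-\ell)(A')=R_1f(F)-\ell(F)=0.$$

Hence $A$ is pure. Moreover $A\in U$. Indeed, if $F\in U$ is pure and $A\ne F$, then $F,A,A'$ are three distinct contact points on a rank-1 line, which Proposition 4.2 excludes.

We claim that $A_j$ is pure for $f$ for large $j$. Write $W_j:=W_{f,A_j}$, $q_j:=(\omega_j,s_j)$ and $d_j(q):=\min_\pm|q\pm q_j|$. By (2.1) there is $L\ge\sup s_j$ such that $W_j\ge0$ outside $N:=\Sigma\times[-L,L]$. Since $W_j\to W_{f,A}\ge0$ in $C^2_{loc}$, Lemmas 3.4 and 3.5 give

$$W_j\ge-\epsilon_jd_j^2\quad\text{on }N,\qquad\epsilon_j\to0.\tag{4.6}$$

Let $0\le\zeta\in C_c^\infty(\mathbb M)$ equal one for $|X|\le L$, and define

$$\chi_j(A_j+X):=\zeta(X)\big(|X|^2|X-s_j\omega_j|^2+|X|^2-(X\cdot\omega_j)^2\big).$$

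The $\chi_j$ are bounded in $C_b^\infty$. The functions $V_j:=W_{\chi_j,A_j}$ are non-negative, and on $N$

$$V_j(\omega,s)=|s\omega-s_j\omega_j|^2+1-(\omega\cdot\omega_j)^2,\qquad cd_j^2\le V_j\le Cd_j^2.$$

For the lower bound we may assume $\omega\cdot\omega_j\ge0$. It then follows from $1-(\omega\cdot\omega_j)^2\ge\frac12|\omega-\omega_j|^2$ and $|s-s_j|\le|s\omega-s_j\omega_j|+L|\omega-\omega_j|$.

Let $\sigma_j\ge0$ be the least number with $W_j+\sigma_jV_j\ge0$ on $N$. By (4.6), $\sigma_j\to0$. Lemma 4.2 shows that $A_j$ is pure for $f+\sigma_j\chi_j\in\mathcal G$ for large $j$. The Weierstrass function of this density vanishes at $q_j$, and $s_j\ne0$. Lemma 4.3 therefore gives

$$W_j+\sigma_jV_j\ge c_jd_j^2\ge(c_j/C)\,V_j\quad\text{on }N,\qquad c_j>0.$$

By minimality, $\sigma_j=0$. This proves the claim.

Finally, let $\ell_j$ be a multiplier of $f$ at $A_j$. By (3.1) and $W_j(q_j)=0$, it also touches $f$ at $A_j'$. Therefore $R_1f(F_j)=\ell_j(F_j)\le f^{pc}(F_j)$, and $F_j\in E$. $\square$

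## 5. Proof of Theorem B

For compact $K\subset\mathbb M$ let $K^{pc}:=T^{-1}(\operatorname{conv}T(K))$. Let $K^{(0)}:=K$, and let $K^{(d+1)}$ be the union of the segments $[A,A']$ with $A,A'\in K^{(d)}$ and $\operatorname{rank}(A-A')\le1$.

The next proposition carries the study of faces of convex hulls in [Z2, DKK] over to the space of minors.

**Proposition 5.1.** *Suppose that $f^{pc}=f^{rc}$, or that $m=n=2$ and $f^{pc}=f^{qc}$. Let $K$ be the contact set of a null Lagrangian $\ell\le f$. Then $K^{pc}=K^{(\tau)}$.*

*Proof.* The inclusion $K^{(\tau)}\subseteq K^{pc}$ is clear. Let $G\in K^{pc}$, so that $\ell$ is a multiplier at $G$. Let $\Phi$ be the face of $\operatorname{conv}T(K)$ that contains $T(G)$ in its relative interior. We prove $G\in K^{(d)}$ by induction on $d=\dim\Phi$.

There is nothing to prove if $G\in K$, which includes the case $d=0$. So let $G=0\notin K$, and set

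$$V:=\operatorname{span}\Phi,\qquad Y:=\{A\in\mathbb M:\ (A,0)\in V\}.$$

It suffices to find a rank-1 matrix $R\in Y$. The line $T(tR)=(tR,0)$ then leaves $\Phi$ on both sides of $0$ through faces of smaller dimension, and the induction hypothesis applies. We will use that any probability measure on $K$ with $\int T\,d\nu=0$ is supported in $T^{-1}(V)$, because $\Phi$ is a face.

Let $f^{pc}=f^{rc}$ and suppose that $Y$ contains no rank-1 matrix. Let $P$ be the orthogonal projection onto $Y^\perp$. On $V$, the map $(A,z)\mapsto PA$ vanishes whenever $z=0$. So there is a linear map $\Lambda$ with $PA=\Lambda z$ on $V$. The smooth polyconvex function

$$q(A):=\big(1+|PA-\Lambda M(A)|^2\big)^{1/2}-1$$

vanishes on $T^{-1}(V)$, and $D^2q(0)[\omega,\omega]=|P\omega|^2>0$ for $\omega\in\Sigma$. Hence $q+\chi$ is rank-1 convex for some smooth $\chi\ge0$ with $\chi(0)>0$ whose support is a small ball disjoint from $K$.

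Since $f^{rc}(0)=f^{pc}(0)$, there are laminates $\nu_j$ of finite order that satisfy the hypothesis of Lemma 3.1(ii). Jensen's inequality gives

$$\chi(0)\le\int(q+\chi)\,d\nu_j\to0$$

along a subsequence, a contradiction.

Now let $m=n=2$ and $f^{pc}=f^{qc}$. Lemma 3.1(iii) provides a homogeneous gradient Young measure on $K\cap T^{-1}(V)$ with barycenter $0\notin K$. We use the theorem of Faraco and Székelyhidi [FS]: a compact subset of $\mathbb R^{2\times2}$ without rank-1 connections and without $T_4$ configurations supports no such measures except Dirac masses.

The rank-1 convex hull of the support thus contains a rank-1 segment. This hull lies in $T^{-1}(V)$, which then contains a whole rank-1 line $A+tR$. If the affine function $\det(A+tR)$ is constant, then $R\in Y$. Otherwise the line misses $0$, and its point with vanishing determinant is a rank-1 matrix in $Y$. $\square$

**Lemma 5.1.** *Let $\operatorname{rank}(A_1-A_2)=1$, $G'\notin\{A_1,A_2\}$, and $\operatorname{rank}(G'-G)\le1$ for some $G\in[A_1,A_2]$. After suitable arbitrarily small displacements of $A_1,A_2,G'$, no two of them are rank-1 connected, and $A_1$ or $A_2$ is not isolated in $\{A_1,A_2,G'\}^{pc}$.*

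*Proof.* The three points lie in a translate of a block. The function $\det(G'-\cdot)$ is affine on $[A_1,A_2]$ and vanishes at $G$. So the numbers $d_i:=\det(G'-A_i)$ satisfy $d_1d_2\le0$. Displace $A_1$ and $A_2$ within the translated block so that $d_1d_2<0$ and $d:=\det(A_2-A_1)\ne0$.

We may assume $dd_1<0$ and $A_1=0$. By the implicit function theorem, the equation

$$xd+yd_1=\det(xA_2+yG')$$

has solutions $x,y>0$ arbitrarily close to zero. The corresponding matrices $xA_2+yG'$ are non-zero and belong to the polyconvex hull. $\square$

*Proof of Theorem B.* Let $\ell$ be a multiplier of $f$ at $F$ with contact set $K$. Lemma 3.1 and Proposition 5.1 give $F\in K^{(\tau)}$. Hence $R_\tau f(F)\le\ell(F)=f^{pc}(F)$, which proves (i).

For (ii), let $\mathcal G$ be an open neighborhood of $f$ in which $g^{pc}=g^{rc}$. By Lemma 3.2, every admissible set is the entire contact set for some density in $\mathcal G$. Proposition 5.1 thus gives

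$$\tilde K^{pc}=\tilde K^{(\tau)}\quad\text{for every admissible }\tilde K.\tag{5.1}$$

In particular, no triple as in Lemma 5.1 is admissible.

Suppose that $f^{pc}(F)<R_1f(F)$. Then $F\notin K^{(1)}$, so $K^{(2)}\ne K^{(1)}$. There are rank-1 connected $G,G'\in K^{(1)}$ with $[G,G']\not\subseteq K^{(1)}$ and, say, $G\notin K$. Thus $G$ lies on a rank-1 segment $[A_1,A_2]$ with endpoints in $K$, and $G'$ does not lie on it.

The exclusion of triples shows first that $G'\notin K$. So $G'$ lies on a second such segment $[A_3,A_4]$. It then shows that the four endpoints are distinct, and that $\operatorname{rank}(A_i-X)\ge2$ for $i=1,2$ and all $X\in[A_3,A_4]$.

Displace $A_1,A_2,G'$ as in Lemma 5.1, and translate $A_3,A_4$ together with $G'$. For small displacements the rank conditions persist and the new set $\tilde K=\{A_1,\dots,A_4\}$ is admissible. Then $\tilde K^{(\tau)}=\{A_1,A_2\}\cup[A_3,A_4]$, while $A_1$ or $A_2$ is not isolated in $\tilde K^{pc}$. This contradicts (5.1). $\square$

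## 6. Examples

The first example shows that stable exactness occurs for non-polyconvex densities.

**Example 6.1.** Let $m\wedge n\le3$, and write $A^\circ$ for $A$ with the entry $A_{11}$ replaced by zero. Set

$$f(A):=(A_{11}^2-1)^2+v(A^\circ),\qquad v(X):=|X|^2+|X|^4.$$

Then $f^{pc}=R_1f$ holds stably on $\mathbb M$, with $k=2$.

*Proof.* Let $g=f+\psi$ with $\|\psi\|_{C^2}\le\varepsilon\le\mu_0$, where $\mu_0$ is small. Define $N(A):=(A_{11}A_{jl}-A_{1l}A_{j1})_{j,l\ge2}$.

For $|\mu|\le\mu_0$ and $S\in\mathbb M$, the function $g-\mu\cdot N-S\cdot A$ is uniformly convex in $A^\circ$. Minimizing over $A^\circ$ leaves a function $(t^2-1)^2+b(t)$ of $t=A_{11}$ with $|b''|\le C\mu_0\le1$. A minimizer cannot be $t=0$, and comparison with $-t$ gives $t^2\ge\frac34$. On each of these two half-lines the function is strictly convex. So there are at most two minimizers, and if there are two, their difference $J$ satisfies $|J_{11}|\ge1$.

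Given $F$, minimize

$$\int g\,d\nu+\mu_0\Big|\int N\,d\nu-N(F)\Big|$$

over probability measures with barycenter $F$. The minimum is attained by (2.1) and is at most $g^{pc}(F)$. By convex duality, a minimizing $\nu$ is supported on the minimizers of some $g-\mu\cdot N-S\cdot A$, where $-\mu$ is a subgradient of $\mu_0|\cdot|$ at $\int N\,d\nu-N(F)$. It suffices to show that $\nu$ is a Dirac mass or a simple laminate.

If $\nu$ has two atoms, then $\int N\,d\nu-N(F)=\theta(1-\theta)N(J)$. Suppose that $N(J)\ne0$. Then $|\mu|=\mu_0$ and $\mu\cdot N(J)<0$. Let $H$ be the difference of the values of $Dv(A^\circ)$ at the two atoms. Subtracting their stationarity conditions gives

$$|H\cdot X-\mu\cdot DN(J)X|\le C\varepsilon|X|\qquad\text{whenever }X_{11}=0.\tag{6.1}$$

The Hessian of $v$ is at least $2I$ and has condition number at most three. Hence $|H|\ge2|J^\circ|$ and $H\cdot J^\circ\ge\frac13|H||J^\circ|$.

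Take $X=J^\circ$ in (6.1) and use $DN(J)J^\circ=N(J)+N(J^\circ)$. This gives $H\cdot J^\circ\le C\varepsilon|J^\circ|+C\mu_0|J^\circ|^2$, so $|H|\le C\varepsilon$. Next take for $X$ the matrix with entries $\mu_{jl}$ for $j,l\ge2$ and zeros elsewhere. Then (6.1) yields $\mu_0|J_{11}|\le C\varepsilon$, which is false for small $\varepsilon$.

Thus $N(J)=0$. Since $J_{11}\ne0$, the matrix $J$ has rank one. $\square$

In the second example the lower bound is exact everywhere although lamination does not lower the energy at all. It builds on the three waves of Šverák [S2]. Without coercivity the phenomenon already occurs for the function of Grabovsky [G], whose symmetries force its quasiconvex envelope to vanish.

**Example 6.2.** There is a smooth $f:\mathbb R^{18\times2}\to\mathbb R$ satisfying (2.1) with

$$f^{pc}=f^{qc}\ne f^{rc}=f.$$

*Proof.* Identify a matrix $A$ with nine rows $a_j,b_j,c_j\in\mathbb C^2$, $j\in\mathbb Z/3\mathbb Z$. Write $[x,y]:=x_1y_2-x_2y_1$. Let $\xi_1=(1,0)$, $\xi_2=(0,1)$ and $\xi_3=(-1,-1)$, so that $[\xi_j,\xi_{j+1}]=1$. Let $\Pi(A)\in\mathbb C^{12}$ consist of $[a_j,\xi_j]$, $[b_j,\xi_j]$, $[c_j,\xi_j]$ and

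$$E_j:=[\bar a_j,\xi_{j+1}]-[a_{j+1},a_{j+2}]+[b_{j+1},\xi_{j+2}]+[c_{j+2},\xi_j].$$

The real and imaginary parts of $\Pi$ are null Lagrangians, so $|\Pi|^2$ is polyconvex. Its second derivative in a direction $\omega\in\Sigma$ is $2|D\Pi(A)\omega|^2$.

This derivative is positive. Indeed, the rows of $\omega$ are complex multiples of one real vector $\eta$. If $D\Pi(A)\omega=0$, the first nine components show that $\eta$ is parallel to some $\xi_j$ and that only the rows with this index $j$ can be non-zero. The components $E_j$, $E_{j-1}$ and $E_{j+1}$ then show in turn that these three rows vanish too.

Given $A$, put $z_j:=e^{2\pi i\xi_j\cdot x}$. Let $\phi_A$ be the periodic map whose gradient has the rows

$$z_j\xi_j,\qquad[\xi_j,a_{j+1}]\,z_j\xi_j,\qquad[a_{j-1},\xi_j]\,z_j\xi_j$$

in the places of $a_j,b_j,c_j$. Adding $\nabla\phi_A$ to $A$ leaves the first nine components of $\Pi$ unchanged. It changes $E_j$ by $\bar z_j-z_{j+1}z_{j+2}$, which is zero because $z_1z_2z_3=1$. Thus

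$$\Pi(A+\nabla\phi_A)=\Pi(A)\quad\text{and}\quad|\nabla\phi_A|\ge2\qquad\text{on }\mathbb T^2.$$

Let $\vartheta\ge0$ be smooth and convex with quartic growth, and let it vanish on a ball containing all $A+\nabla\phi_A(x)$ with $|A|\le1$. Let $\chi\ge0$ be smooth and supported in the open unit ball, with $\chi(0)>0$. Set

$$g:=|\Pi|^2+\vartheta,\qquad f:=g+\varepsilon\chi.$$

For small $\varepsilon>0$ the function $f$ is rank-1 convex, so $f^{rc}=f\ne g$. Since $g$ is polyconvex, $g\le f^{pc}$. For $|A|\le1$ we have $f(A+\nabla\phi_A)=g(A)$, and elsewhere $f=g$. Hence $f^{qc}\le g$, and $f^{pc}=f^{qc}=g$. $\square$

## References

[ABGP] Agazzi, A., Bruno, G., Guerra, A., Pasqualotto, F. (2026), Morrey's problem in $\mathbb R^{2\times4}$ and $\mathbb R^{3\times3}_{\rm sym}$. arXiv:2608.12298.

[BJ] Ball, J.M., James, R.D. (2015), Incompatible sets of gradients and metastability. *Arch. Ration. Mech. Anal.* **218**, 1363–1416.

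[Ba] Bartels, S. (2005), Reliable and efficient approximation of polyconvex envelopes. *SIAM J. Numer. Anal.* **43**, 363–385.

[CCO] Carstensen, C., Conti, S., Orlando, A. (2008), Mixed analytical–numerical relaxation in finite single-slip crystal plasticity. *Contin. Mech. Thermodyn.* **20**, 275–301.

[Da] Dacorogna, B. (2008), *Direct Methods in the Calculus of Variations.* Second edition, Springer.

[DD] DeSimone, A., Dolzmann, G. (2002), Macroscopic response of nematic elastomers via relaxation of a class of SO(3)-invariant energies. *Arch. Ration. Mech. Anal.* **161**, 181–204.

[DKK] Dolzmann, G., Kirchheim, B., Kristensen, J. (2000), Conditions for equality of hulls in the calculus of variations. *Arch. Ration. Mech. Anal.* **154**, 93–100.

[FHKMW] Fantuzzi, G., Henrion, D., Kružík, M., Murali, A., Weis, S. (2026), Polyconvexity with moments and sums of squares. arXiv:2604.11124.

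[FS] Faraco, D., Székelyhidi, L. (2008), Tartar's conjecture and localization of the quasiconvex hull in $\mathbb R^{2\times2}$. *Acta Math.* **200**, 279–305.

[G] Grabovsky, Y. (2018), From microstructure-independent formulas for composite materials to rank-one convex, non-quasiconvex functions. *Arch. Ration. Mech. Anal.* **227**, 607–636.

[GM] Grabovsky, Y., Mengesha, T. (2009), Sufficient conditions for strong local minima: the case of $C^1$ extremals. *Trans. Amer. Math. Soc.* **361**, 1495–1541.

[GT1] Grabovsky, Y., Truskinovsky, L. (2019), When rank-one convexity meets polyconvexity: an algebraic approach to elastic binodal. *J. Nonlinear Sci.* **29**, 229–253.

[GT2] Grabovsky, Y., Truskinovsky, L. (2023), Solid phase transitions in the liquid limit. arXiv:2301.01909.

[Ko] Kohn, R.V. (1991), The relaxation of a double-well energy. *Contin. Mech. Thermodyn.* **3**, 193–236.

[KS] Kohn, R.V., Strang, G. (1986), Optimal design and relaxation of variational problems I–III. *Commun. Pure Appl. Math.* **39**, 113–137, 139–182, 353–377.

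[Kr] Kružík, M. (2003), A note on equality of functional envelopes. *Math. Bohem.* **128**, 169–178.

[M] Müller, S. (1999), Variational models for microstructure and phase transitions. *Lect. Notes Math.* **1713**, 85–210.

[NPPW] Neumeier, T., Peter, M.A., Peterseim, D., Wiedemann, D. (2023), Computational polyconvexification of isotropic functions. arXiv:2307.15676.

[SU] Schoen, R., Uhlenbeck, K. (1982), A regularity theory for harmonic maps. *J. Differential Geom.* **17**, 307–335.

[S1] Šverák, V. (1992), New examples of quasiconvex functions. *Arch. Ration. Mech. Anal.* **119**, 293–300.

[S2] Šverák, V. (1992), Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh Sect. A* **120**, 185–189.

[Z1] Zhang, K. (1992), A construction of quasiconvex functions with linear growth at infinity. *Ann. Scuola Norm. Sup. Pisa* **19**, 313–326.

[Z2] Zhang, K. (1998), On various semiconvex hulls in the calculus of variations. *Calc. Var. Partial Differ. Equ.* **6**, 143–160.

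[Z3] Zhang, K. (2002), On some semiconvex envelopes. *NoDEA Nonlinear Differential Equations Appl.* **9**, 37–44.
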